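# The Optimal Error Exponent of Code-Blind Multi-Trial Decoding with $\frac{\ell+1}{\ell}$-extended Bounded Distance Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-trial decoding of concatenated codes on the binary symmetric channel, with an outer decoder that corrects $\varepsilon$ errors and $\tau$ erasures if $\frac{\ell+1}{\ell}\varepsilon+\tau\le d-1$. A trial may erase an inner decision or replace it by another candidate. We determine the best exponent of the probability that all trials fail, as both constituent lengths grow. The optimum is taken over all strategies that use subexponentially many trials and form their inputs without knowledge of the outer code. For random inner codes of rate $R$, integer $\ell$, and relative outer distance $\Delta\le\frac{\ell+1}{2\ell}$, it equals $\Delta\min\{\frac{2\ell}{\ell+1}E_1(R),E_\ell(R)\}$, where $E_s$ is Gallager's exponent for list size $s$. An explicit rule with $z$ trials attains at least the fraction $z/(z+1)$ of this value. Erasing alone is limited to Forney's exponent $\Delta E_1(R)$, so it is suboptimal for $\ell\ge2$ at every positive inner rate below the critical rate. At these rates, Forney's exponent is also exceeded with the Guruswami–Sudan decoder and with the collaborative decoder of interleaved Reed–Solomon codes, whose failure probability we take into account.

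## I. Introduction

Forney's *Generalized Minimum Distance (GMD)* decoder [1] passes the decisions of the inner decoder to the outer decoder several times and erases more of them in each trial. With random inner codes of rate $R$ and an outer code of relative distance $\Delta$, it attains the error exponent $\Delta E_1(R)$, where $E_1$ is the random coding exponent. A fixed number of trials suffices to come arbitrarily close to this value [2], [3].

Senger, Sidorenko, Bossert and Zyablov [4] considered an outer *$\frac{\ell+1}{\ell}$-extended Bounded Distance ($\frac{\ell+1}{\ell}$BD)* decoder, for which an error costs only $\lambda:=\frac{\ell+1}{\ell}$ erasures. They optimized the erasing thresholds, and in [5] they extended the analysis to the *Guruswami–Sudan (GS)* decoder. According to [5], a stronger outer decoder speeds up the convergence in the number of trials, but the limit is again Forney's exponent.

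We ask whether this limit is due to the outer decoder or to the decision to erase. Suppose that the inner decoder finds $s+1$ equally likely candidates. An erasure costs one unit in every trial. Trying the candidates in turn costs on average

$$x_s:=\lambda\,\frac{s}{s+1}. \tag{1}$$

For Forney's decoder we have $\lambda=2$, so guessing is never cheaper than erasing. For an $\frac{\ell+1}{\ell}$BD decoder it is cheaper exactly when $s<\ell$.

We show that these ties determine the optimal exponent, for any sequence of inner codes along which certain exponents converge (Theorem 1). For random inner codes and integer $\ell$, we obtain the closed form stated in the abstract (Theorem 2). The converse covers arbitrary strategies with subexponentially many trials, provided that they do not use the outer code to form their inputs. If $\ell\ge4$ and the inner rate is small, two trials already outperform any number of erasing trials.

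Feeding other candidates to a decoder is an old idea that goes back to Chase [6]. Averaging over the entries of inner lists is a standard device in list decoding, see [7, Sec. 2.5.3]. The closest work on general trial patterns is by Nguyen, Pfister and Narayanan [8], [9]. They combine erasures with the most likely symbols and design the patterns by rate-distortion theory, for given symbol reliabilities. Our converse takes the zero-rate end of their viewpoint. To our knowledge, the optimal exponent for concatenated codes, the rule that approaches it, and the resulting gain over Forney's exponent are new. Soft-input outer decoders such as [10], and multilevel concatenation [2], use other resources, and we make no comparison with them.

Section II describes the model and Section III the trial rule. Section IV gives matching bounds for general inner codes. Section V relates them to Gallager's exponent, and Section VI states the optimum for random inner codes. Section VII treats two algebraic outer decoders, and Section VIII concludes.

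## II. Multi-Trial Decoding of Concatenated Codes

The outer code has length $N$, minimum distance $d$, and an alphabet $\mathcal A$ of size $M$. Its $j$-th symbol $c_j$ is encoded by an inner code $\mathcal A\to\{0,1\}^n$ and sent over a *Binary Symmetric Channel (BSC)* with crossover probability $0<p<1/2$ and capacity $C$.

The inner codes are drawn independently for each position from some ensemble. A fixed inner code is a special case. By *random inner codes* we mean that all codeword bits are independent and uniform. Logarithms are natural, and we consider the limit

$$n,N\to\infty,\qquad \tfrac1n\ln M\to R\in(0,C),\qquad d/N\to\Delta\in(0,1).$$

The *observation* $y_j$ consists of the inner code at position $j$, the received block, and a uniformly random order of $\mathcal A$ that is used to break ties. A *strategy* maps $(y_1,\dots,y_N)$ to $z$ input words over $\mathcal A\cup\{\times\}$, where $\times$ denotes an erasure.

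Let $\ell\ge1$ be real, and put $\lambda:=\frac{\ell+1}{\ell}$ and $L:=\lceil\ell\rceil$. The *load* of an input symbol is $0$ if it is correct, $1$ if it is erased, and $\lambda$ if it is wrong. As in [4], a trial succeeds if its total load $\lambda\varepsilon+\tau$ is at most $d-1$. The transmitted word is then in the result list. We write $P_e$ for the probability that no trial succeeds. The *exponent* is the limit of $-\frac1{nN}\ln P_e$, where lower bounds refer to the lower limit and upper bounds to the upper limit.

Strategies are *code-blind*: $P_e$ is evaluated for independent uniform symbols $c_j$. Equivalently, the outer code is shifted by a uniform word that only the outer decoder knows. Some such restriction is necessary, because otherwise a strategy could perform *Maximum Likelihood (ML)* decoding of the whole code by itself.

Consider one position and drop the index $j$. Order the symbols $a_0,a_1,\dots$ by decreasing posterior probability $P(a\mid y)$, and put

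$$Q_i:=\sum_{h\ge i}P(a_h\mid y),\qquad g_i:=-\ln Q_i .$$

Then $0=g_0\le g_1\le\cdots$. For real $s\ge0$ we define

$$\bar g_s:=\frac1{s+1}\int_0^{s+1}g_{\lfloor t\rfloor}\,dt,\qquad G_s:=\mathbb E\,e^{-\bar g_s}. \tag{2}$$

For integer $s$, the quantity $G_s$ is the expected geometric mean of $Q_0,\dots,Q_s$. Note that $G_0=1$ and that $G_s$ is non-increasing in $s$. The relevant indices form the set

$$S:=\{0,1,\dots,L-1\}\cup\{\ell\},$$

on which $0=x_0\le x_s\le x_\ell=1$.

We call a strategy *erase-only* if every input symbol is $a_0$ or $\times$. This class contains all fixed and adaptive threshold rules.

## III. Shares and Trials

We first assign to each candidate a share of the trials by water-filling. Fix $\theta>0$. Let $\eta$ be the largest number in $[0,g_L]$ with

$$\sum_{i<L}(\eta-g_i)^+\le\lambda\theta .$$

The *share* of $a_i$ is

$$\pi(a_i):=\frac{(\eta-g_i)^+}{\lambda\theta}. \tag{3}$$

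It vanishes for $i\ge L$, and the total share $m:=\sum_a\pi(a)$ is at most one. The remainder $1-m$ goes to the erasure. If $c$ was sent, the mean load is

$$\Lambda(c):=(1-m)+\lambda\big(m-\pi(c)\big)=1+\frac m\ell-\lambda\pi(c). \tag{4}$$

For $\ell=1$, the share $\pi(a_0)$ is a clipped reliability value, as in Forney's decoder.

**Lemma 1.** *For every observation there is an $s\in S$ with*

$$\theta\Lambda(a_i)-g_i\le\theta x_s-\bar g_s,\qquad i=0,\dots,L. \tag{5}$$

*If $g_1<\lambda\theta$, we can take $s\neq0$. Moreover,*

$$\mathbb E\,e^{\theta\Lambda(c)}\le(L+1)\sum_{s\in S}e^{\theta x_s}G_s. \tag{6}$$

*Proof.* By (3), we have $\lambda\theta\pi(a_i)+g_i\ge\eta$. So the left side of (5) is at most $V:=\theta(1+m/\ell)-\eta$.

If $\eta=g_L$, then $\theta m/\ell=\frac1{\ell+1}\sum_{i<L}(g_L-g_i)$. Hence

$$V=\theta-\frac{\sum_{i<L}g_i+(\ell+1-L)g_L}{\ell+1}=\theta x_\ell-\bar g_\ell .$$

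If $\eta<g_L$, then $m=1$. Let $s<L$ be the largest index with $g_s<\eta$. Then $\eta=\lambda\theta/(s+1)+\bar g_s$, and

$$V=\lambda\theta-\eta=\theta x_s-\bar g_s .$$

Here $s=0$ implies $\lambda\theta=\eta\le g_1$.

It remains to prove (6). We have $P(a_i\mid y)\le e^{-g_i}$ for $i<L$. All other symbols have the mean load $\Lambda(a_L)$, and their total probability is $e^{-g_L}$. Therefore

$$\mathbb E\big[e^{\theta\Lambda(c)}\,\big|\,y\big]\le\sum_{i=0}^Le^{\theta\Lambda(a_i)-g_i}. \tag{7}$$

Insert (5), bound the selected term by the sum over $S$, and average over $y$. ∎

Next we turn shares into $z$ trials. A symbol with $\pi(a)>0$ is used in

$$\nu(a):=\lceil(z+1)\pi(a)\rceil-1 \tag{8}$$

trials, and we set $\nu(a):=0$ for the other symbols. The sum of the $\nu(a)$ is an integer smaller than $z+1$. We fill the trials in the order $a_0,a_1,\dots$ and erase in the remaining ones.

**Lemma 2.** *For any nonnegative shares of total at most one and any transmitted symbol $c$, the loads of the $z$ input symbols sum to at most $(z+1)\Lambda(c)$.*

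*Proof.* The sum of the loads is $z+\frac1\ell\sum_a\nu(a)-\lambda\nu(c)$. Put $u(a):=(z+1)\pi(a)-\nu(a)\in[0,1]$. Subtracting the sum from $(z+1)\Lambda(c)$ leaves

$$1+\frac1\ell\sum_au(a)-\lambda u(c)\ge1-u(c)\ge0. \qquad ∎$$

The *share rule* applies (3) and (8) separately at each position. From now on, let $\kappa:=z/(z+1)$. By Lemma 2, some trial has load at most $\kappa^{-1}\sum_j\Lambda_j(c_j)$. Markov's inequality and (6) give, for every $\delta$,

$$\Pr(\text{every trial has load}\ge\delta)\le e^{-\kappa\theta\delta}\Big((L+1)\sum_{s\in S}e^{\theta x_s}G_s\Big)^N. \tag{9}$$

For random inner codes, the joint law of the ordered posteriors and the rank of $c$ does not depend on $c$. In that case (9) holds for every outer codeword, without a random shift.

## IV. Matching Bounds for General Inner Codes

The rule that uses an $(s+1)$-fold tie best incurs the load $x_s$. The next lemma shows that such a tie can be forced at a divergence cost of about $-\ln G_s$.

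**Lemma 3.** *Let $P$ be the law of $(y,c)$ at one position. For each $s\in S$ there is a law $\tilde P_s$ with*

$$D(\tilde P_s\|P)\le-\ln G_s+\ln(L+1)$$

*under which, given $y$, every input symbol has expected load at least $x_s$.*

*Proof.* Put $k:=\lceil s\rceil$. Let $w_i:=1/(s+1)$ for $i<k$ and $w_k:=(s+1-k)/(s+1)$. These weights sum to one, and $\bar g_s=\sum_{i\le k}w_ig_i$.

For $i=0,\dots,k$, let $B_i$ consist of the symbols $a_h$ with $h\equiv i\pmod{k+1}$. Since the posteriors are ordered, $P(B_i\mid y)\ge Q_i/(k+1)$. Define

$$\tilde P_s(y):=\frac{P(y)e^{-\bar g_s}}{G_s},\qquad \tilde P_s(a\mid y):=w_i\,\frac{P(a\mid y)}{P(B_i\mid y)}\quad\text{for }a\in B_i .$$

With $\tilde{\mathbb E}$ denoting expectation under $\tilde P_s$,

$$D(\tilde P_s\|P)=-\ln G_s+\tilde{\mathbb E}\Big[-\bar g_s+\sum_{i\le k}w_i\ln\frac{w_i}{P(B_i\mid y)}\Big]\le-\ln G_s+\ln(k+1).$$

No symbol has conditional probability above $1/(s+1)$. So every symbol has expected load at least $x_s$. An erasure has load $1\ge x_s$. ∎

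**Theorem 1.** *Let $\ell\ge1$ be real, and suppose that the limits $\gamma_s:=\lim-\frac1n\ln G_s$ exist for $s\in S$. Let $\Phi:[0,1]\to\mathbb R$ be the lower convex envelope of the points $(x_s,\gamma_s)$, $s\in S$.*

*(a) For every fixed $z$, the share rule with a suitable $\theta$ has exponent at least $\Phi(\kappa\Delta)$.*

*(b) Every code-blind strategy with $\ln z=o(N)$ has exponent at most $\Phi(\Delta)$.*

*Hence $\Phi(\Delta)$ is the supremum of the exponents of these strategies.*

*Proof.* The $\gamma_s$ are finite, since every posterior is at least $M^{-1}(p/(1-p))^n$. The function $\Phi$ is continuous, convex and nonnegative, with $\Phi(0)=0$.

(a) With $\theta=nf$ and $\delta=d-1$, inequality (9) gives the exponent

$$f\kappa\Delta+\min_{s\in S}(\gamma_s-fx_s).$$

This equals $\Phi(\kappa\Delta)$ if $f$ is the slope of a supporting line of $\Phi$ at $\kappa\Delta$. If this slope is zero, there is nothing to prove.

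(b) Fix $\Delta'\in(\Delta,1)$. Choose a distribution $\mu$ on $S$ with

$$\sum_s\mu_sx_s=\Delta',\qquad\sum_s\mu_s\gamma_s=\Phi(\Delta').$$

Let $\tilde P$ be the product law that uses $\tilde P_s$ at a fraction $\mu_s+o(1)$ of the positions. By Lemma 3, its divergence from the true law is at most $nN(\Phi(\Delta')+o(1))$.

Condition on all observations. Then the input words are fixed, and the symbols $c_j$ are independent. The load of each trial is a sum of $N$ independent terms in $[0,2]$, with mean at least $N(\Delta'-o(1))$. By Hoeffding's inequality and the union bound, some trial succeeds with $\tilde P$-probability at most

$$z\exp\big(-N(\Delta'-\Delta-o(1))^2/2\big)=o(1).$$

The data processing inequality, applied to the event that all trials fail, yields

$$(1-o(1))\ln(1/P_e)\le nN(\Phi(\Delta')+o(1))+\ln2 .$$

Now let $\Delta'$ decrease to $\Delta$. ∎

## V. Gallager's Error Exponent for Lists

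Put $\phi(\alpha):=\ln(p^\alpha+(1-p)^\alpha)$. Gallager's function for the BSC and his exponent for list size $s$ are

$$E_G(\rho):=\rho\ln2-(1+\rho)\,\phi\Big(\frac1{1+\rho}\Big),\qquad E_s(R):=\max_{0\le\rho\le s}\big(E_G(\rho)-\rho R\big),$$

see [11, Problem 5.20]. We allow real $s$. The function $E_G$ is increasing and concave. For large $s$, the value $E_s(R)$ equals the sphere-packing exponent $E_{\rm sp}(R)$.

The critical rate is $R_{\rm cr}:=E_G'(1)$. For $s>1$, we have $E_s(R)>E_1(R)$ if and only if $R<R_{\rm cr}$. In that range, $E_1(R)=E_G(1)-R$.

The error probability of the best inner list decoder with list size $s$ is $\mathbb EQ_s$. Its random coding exponent is known [11], [12]. We need to know that the larger quantity $G_s$ has the same exponent.

**Lemma 4.** *For random inner codes and real $s>0$,*

$$G_s\le\exp\big(-n(E_s(R)-o(1))\big).$$

*For integer $s$, both $-\frac1n\ln G_s$ and $-\frac1n\ln\mathbb EQ_s$ tend to $E_s(R)$.*

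*Proof.* Fix $0<\rho\le s$. Put $\alpha:=1/(1+\rho)$, $k:=\lceil\rho\rceil$ and $t:=1+\rho-k\in(0,1]$. For a received block $\mathbf r$, let $W_a$ be the likelihood of the symbol $a$, and let $U_i:=\sum_{h\ge i}W_{a_h}$. Since $\alpha(k+t)=1$,

$$G_s\le G_\rho=\frac1M\sum_{\mathbf r}\mathbb E\big[U_0^\alpha\cdots U_{k-1}^\alpha U_k^{\alpha t}\big],$$

where the expectation is over the inner code.

For every set $B$ of $i$ symbols, we have $U_i^\alpha\le\sum_{b\notin B}W_b^\alpha$. Applying this to one factor after another bounds the product by

$$\sum_{b_0,\dots,b_{k-1}\text{ distinct}}W_{b_0}^\alpha\cdots W_{b_{k-1}}^\alpha\Big(\sum_{b\notin\{b_0,\dots,b_{k-1}\}}W_b^\alpha\Big)^t .$$

The $W_b$ are independent, with $\mathbb EW_b^\alpha=2^{-n}e^{n\phi(\alpha)}$. By Jensen's inequality, the expectation is at most $(M2^{-n}e^{n\phi(\alpha)})^{1+\rho}$. Thus $G_s\le M^\rho e^{-nE_G(\rho)}$, and the first claim follows.

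For integer $s$, we have $G_s\ge\mathbb EQ_s$. The standard lower bound on $\mathbb EQ_s$ (cf. [12]) goes as follows. Let $h(\cdot)$ be the binary entropy and fix $\omega\in(0,1)$. The noise has weight $\lceil\omega n\rceil$ with probability $e^{-nD(\omega\|p)+o(n)}$.

Each other codeword independently lies at distance $\lceil\omega n\rceil-1$ from $\mathbf r$ with probability $\beta=e^{-n(\ln2-h(\omega))+o(n)}$. Form $s$ disjoint groups of $M':=\lfloor(M-1)/s\rfloor$ other codewords. Each group contains such a word with probability at least $\frac12\min\{1,M'\beta\}$. If all groups do, then $c$ is not among $a_0,\dots,a_{s-1}$. Hence

$$\limsup-\frac1n\ln\mathbb EQ_s\le\inf_\omega\max_{0\le\rho\le s}\Big[D(\omega\|p)+\rho\big(\ln2-h(\omega)-R\big)\Big].$$

The bracket is convex in $\omega$ and linear in $\rho$, so the two optimizations commute. Its minimum over $\omega$ is $E_G(\rho)-\rho R$. ∎

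On the BSC, only the smallest and the largest tie matter for the initial slope of $\Phi$.

**Lemma 5.** *For real $\ell\ge1$,*

$$\min_{1\le s\le\ell}\frac{E_s(R)}{x_s}=F_\ell(R):=\min\Big\{\frac{2\ell}{\ell+1}E_1(R),\ E_\ell(R)\Big\}. \tag{10}$$

*Moreover, $F_\ell(R)\to\frac{2\ell}{\ell+1}E_G(1)$ as $R\to0$.*

*Proof.* With $b:=\frac12\ln\frac{1-p}p$, we have $\phi''(\alpha)=b^2/\cosh^2(b\alpha)$. So $\phi'$ is concave on $[0,1]$. Since $\phi(1)=0$, the function

$$H(\alpha):=\frac{\phi(\alpha)}{1-\alpha}=-\int_0^1\phi'\big(t+(1-t)\alpha\big)\,dt$$

is convex. Its perspective $vH(1/v)$ is convex as well. Therefore

$$\psi_R(\rho):=\frac{1+\rho}{\rho}\big(E_G(\rho)-\rho R\big)=(1+\rho)\Big(\ln2-R-H\Big(\frac1{1+\rho}\Big)\Big)$$

is concave for $\rho>0$.

Let $\rho^*$ maximize $E_G(\rho)-\rho R$. The continuous function $\frac{s+1}sE_s(R)$ equals $\psi_R(s)$ for $s\le\rho^*$ and decreases for $s\ge\rho^*$. It is thus unimodal, and its minimum over $[1,\ell]$ is taken at an endpoint. This proves (10).

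Finally, $\psi_0$ is concave and nonnegative on $(0,\infty)$, hence non-decreasing. This gives $E_G(\ell)\ge\frac{2\ell}{\ell+1}E_G(1)$, which implies the last claim. ∎

## VI. Optimal Exponent and Residual Codeword Error Probability

**Theorem 2.** *Consider random inner codes and an integer $\ell\ge1$.*

*(a) The share rule with $\theta=nF_\ell(R)$ and $z$ trials has exponent at least $\frac z{z+1}\Delta F_\ell(R)$.*

*(b) If $\Delta\le\frac{\ell+1}{2\ell}$, then no code-blind strategy with $\ln z=o(N)$ has an exponent above $\Delta F_\ell(R)$. For general $\Delta$, the optimum is the value at $\Delta$ of the lower convex envelope of the points $(x_s,E_s(R))$, $s=0,\dots,\ell$.*

*(c) No erase-only strategy has an exponent above $\Delta E_1(R)$, whatever the number of trials.*

*Proof.* By Lemmas 4 and 5, every term $e^{\theta x_s}G_s$ in (9) is at most $e^{o(n)}$. This gives (a).

For (b), apply Theorem 1 with $\gamma_s=E_s(R)$. On $[0,x_1]$, the envelope is linear with slope $\min_{s\ge1}\gamma_s/x_s=F_\ell(R)$, and $x_1=\frac{\ell+1}{2\ell}$.

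For (c), suppose that the ML decisions at the first $d$ positions are wrong. Then every erase-only trial has $\varepsilon+\tau\ge d$. Hence $P_e\ge(\mathbb EQ_1)^d$, and Lemma 4 applies. ∎

Part (c) agrees with the limit in [5]. The January 2010 version of [4] states a limit that is larger by the factor $2\ell^2/(\ell^2+1)$. For $\ell\ge2$, part (c) rules that value out.

**Corollary 1.** *In the setting of Theorem 2, erase-only strategies approach the optimal exponent if and only if $\ell=1$ or $R\ge R_{\rm cr}$. If $\ell\ge2$ and $z>\frac{\ell+1}{\ell-1}$, then for all sufficiently small $R$ the share rule with $z$ trials has a larger exponent than every erase-only strategy.*

*Proof.* The share rule for the parameter $\ell=1$ is erase-only. It approaches $\Delta E_1(R)$ and remains valid for the stronger decoder. If $\ell=1$ or $R\ge R_{\rm cr}$, then $E_\ell=E_1$, and this value is optimal because $\Phi(\Delta)\le\Delta\gamma_\ell$. Otherwise $F_\ell>E_1$.

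The condition on $z$ is equivalent to $\kappa\frac{2\ell}{\ell+1}>1$, so the second claim follows from Lemma 5. ∎

Thus four trials suffice for $\ell=2$, three for $\ell=3$, and two for $\ell\ge4$.

The gain survives the selection of a single codeword from the result list.

**Corollary 2.** *Consider random inner codes with $R<R_{\rm cr}$, an integer $\ell$, and a linear outer code. Apply the rule of Theorem 2(a) and output the most likely word of the result list. The probability of a wrong or missing output has exponent at least*

$$\Delta\min\{\kappa F_\ell(R),\,E_G(1)\}.$$

*ML decoding of the whole concatenated code has exponent exactly $\Delta E_G(1)$. So the rule attains the ML exponent for $\ell\ge2$, $z>\frac{\ell+1}{\ell-1}$ and sufficiently small $R$.*

*Proof.* An error requires that all trials fail or that another outer codeword is at least as likely as the transmitted one. There are at most $\binom NwM^{w-d+1}$ codewords at distance $w$. By the Bhattacharyya bound, each is at least as likely with probability at most $e^{-nwE_G(1)}$. Since $R<E_G(1)$, the sum over $w\ge d$ is at most $2^NMe^{-ndE_G(1)}$ for large $n$.

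Conversely, by Cramér's theorem, a fixed neighbor at distance $d$ is strictly more likely with probability $e^{-nd(E_G(1)+o(1))}$. The last claim follows from Lemma 5. ∎

Erase-only strategies stay below the ML exponent by at least $\Delta R$ throughout this range.

We also obtain a bound for all inner codes. For integer $\ell$, we have $G_\ell\ge\mathbb EQ_\ell$. For any inner code of rate $R$, the sphere-packing bound for a fixed list size [13, Theorem 2] gives $\mathbb EQ_\ell\ge e^{-n(E_{\rm sp}(R)+o(1))}$. Applying Theorem 1(b) along subsequences shows that no choice of inner codes gives an exponent above $\Delta E_{\rm sp}(R)$. Whenever $F_\ell(R)=E_{\rm sp}(R)$, random inner codes are therefore optimal as well.

## VII. Algebraic Outer Decoders

So far, the outer decoder was described only by its success condition. We now consider two actual algorithms, with random inner codes throughout. Here $P_e$ is the probability that no trial returns the transmitted word. Both algorithms fail if $\varepsilon+\tau\ge d$, so the bound of Theorem 2(c) applies to them.

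For a *Reed–Solomon (RS)* code of dimension $K=N-d+1$, the GS decoder [14] returns every codeword with

$$N-\tau-\varepsilon>\sqrt{(K-1)(N-\tau)}. \tag{11}$$

As in [5], we replace this condition by one of its tangents.

**Theorem 3.** *Consider an outer RS code with $N\le M$ and the GS decoder. For every real $\ell\ge1$, the share rule with $z$ trials and $\theta=nF_\ell(R)$ has exponent at least*

$$\frac z{z+1}\Big(\Delta-(1-\Delta)\frac{(\ell-1)^2}{4\ell}\Big)F_\ell(R).$$

*For every $\Delta\in(0,1)$ and $0<R<R_{\rm cr}$, this exceeds $\Delta E_1(R)$ for suitable $\ell$ and $z$.*

*Proof.* By the inequality of the arithmetic and geometric means, the right side of (11) is at most $\frac{N-\tau}{\ell+1}+\frac{(K-1)(\ell+1)}4$. So (11) holds whenever

$$\lambda\varepsilon+\tau<\delta:=d-(K-1)\frac{(\ell-1)^2}{4\ell}.$$

Apply (9) with this $\delta$, together with Lemmas 4 and 5.

At $\ell=1$, the bracket in the statement has derivative zero. The right derivative of $F_\ell$ there is $\min\{E_1(R)/2,\,R_{\rm cr}-R\}$, which is positive. Choose $\ell$ slightly larger than one, and then $z$ large. ∎

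Now let the outer code be an $\ell$-*Interleaved RS (IRS)* code over $\mathbb F_q$, where $\ell\ge2$ is an integer, $M=q^\ell$ and $N\le q$. Its collaborative decoder [15] motivated the model of [4]. This decoder can fail beyond half the minimum distance, and the probability of such a failure matters on our exponential scale.

After the erased positions are punctured, the syndromes have the form

$$\mathbf s_h=\sum_jv_j\,\mathbf e_j\,\beta_j^h\in\mathbb F_q^\ell,\qquad0\le h<d-1-\tau .$$

The sum runs over the error positions. The $\mathbf e_j$ are the error values, the $\beta_j$ are distinct locators, and $v_j\ne0$. The decoder looks for a monic polynomial $\sigma$ of least degree with

$$\sum_i\sigma_i\mathbf s_{h+i}=0,\qquad0\le h<d-1-\tau-\deg\sigma .$$

If $\varepsilon+\tau\le d-1$ and the error locator is the only such polynomial, the decoder succeeds. The next lemma is a coarse form of the failure bound in [15].

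**Lemma 6.** *The collaborative decoder succeeds if $2\varepsilon+\tau\le d-1$. If the error values are independent and uniform on $\mathbb F_q^\ell\setminus\{0\}$, it fails with probability at most $2^NM^{-(d-1-\lambda\varepsilon-\tau)}$.*

*Proof.* Put $r:=d-1-\tau-\varepsilon$. If $r\le0$, the second claim is trivial, and the first concerns only the error-free case. So let $r>0$.

A monic solution of degree at most $\varepsilon$ other than the error locator gives a nonzero vector $\xi\in\mathbb F_q^\varepsilon$, namely $\xi_j=v_j\sigma(\beta_j)$, with

$$\sum_j\xi_j\,\mathbf e_j\,\beta_j^h=0,\qquad0\le h<r.$$

Since Vandermonde matrices are regular, $\xi$ has more than $r$ nonzero entries. This is impossible if $\varepsilon\le r$.

For a fixed such $\xi$, the equations determine $r$ of the error values from the others. The union bound over $\xi$ gives $q^\varepsilon(M-1)^{-r}\le2^NM^{\varepsilon/\ell-r}$. ∎

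We protect the share rule against these failures by a second group of trials, which only erases.

**Theorem 4.** *For an outer $\ell$-IRS code with the collaborative decoder, there is a rule with $2z$ trials whose exponent is at least $\frac z{z+1}\Delta F^{\rm IRS}_\ell(R)$, where*

$$F^{\rm IRS}_\ell(R):=\min_{s\in\{1,\dots,\ell\}}\Big[E_s(R)+(1-x_s)\min\{R,F_\ell(R)\}\Big].$$

*We have $F^{\rm IRS}_\ell(R)=F_\ell(R)$ if $F_\ell(R)\le R$. For all $\ell\ge2$ and $0<R<R_{\rm cr}$, we have $F^{\rm IRS}_\ell(R)>E_1(R)$.*

*Proof.* Put

$$f:=\min\{R,F_\ell(R)\},\qquad f':=\min_{s\in\{1,\dots,\ell\}}\big(E_s(R)-fx_s\big).$$

Then $f'\ge0$ by Lemma 5, and $f+f'=F^{\rm IRS}_\ell(R)$. Let $\theta:=nf$ and $\theta':=nf'$.

The first $z$ trials follow the share rule with parameter $\theta$. In the other $z$ trials, only $a_0$ receives a share, namely

$$b:=\min\Big\{1,\frac{(g_1-\lambda\theta)^+}{2\theta'}\Big\},$$

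which is rounded by (8). In this group we charge two units for an error. Its mean load is therefore $\Lambda'(a_0)=1-b$, and $\Lambda'(a)=1+b$ for $a\ne a_0$. If $f'=0$, the second group and all terms containing $\theta'$ are omitted.

We claim that for $i=0,\dots,\ell$,

$$\theta\Lambda(a_i)+\theta'\Lambda'(a_i)-g_i\le\max\Big\{0,\ \max_{s\in\{1,\dots,\ell\}}\big(\theta'+\theta x_s-\bar g_s\big)\Big\}. \tag{12}$$

If $g_1<\lambda\theta$, then $b=0$, and (12) follows from Lemma 1. Otherwise $\pi(a_0)=1$. The left side then equals $\theta'(1-b)$ for $i=0$. For $i\ge1$, it is at most

$$\lambda\theta+\theta'(1+b)-g_1\le\theta'(1-b).$$

Since $\theta'(1-b)=(\theta'+\theta x_1-\bar g_1)^+$, the claim follows. Arguing as in (7) and using Lemma 4, we obtain

$$\mathbb E\,e^{\theta\Lambda(c)+\theta'\Lambda'(c)}\le(\ell+1)\Big(1+\sum_{s=1}^\ell e^{\theta'+\theta x_s}G_s\Big)\le e^{o(n)}. \tag{13}$$

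Now condition, at every position, on the ordered posteriors and on the rank of the transmitted symbol. This fixes the error and erasure positions of all trials. It also fixes $X:=\sum_j\Lambda_j(c_j)$ and $X':=\sum_j\Lambda'_j(c_j)$. The inner ensemble is invariant under permutations of $\mathcal A$ that fix $c_j$. So within any one trial, the error values are independent and uniform on the nonzero vectors.

By Lemma 2 with $\ell=1$ and by Lemma 6, the second group can fail only if $X'\ge\kappa(d-1)$. In the first group, some trial has load at most $X/\kappa$. It fails with conditional probability at most $2^N\min\{1,M^{-t}\}$, where $t:=d-1-X/\kappa$. For large $n$, we have $\kappa\theta\le\ln M$, and hence $\min\{1,M^{-t}\}\le e^{-\kappa\theta t}$. Altogether,

$$P_e\le2^Ne^{-\kappa(\theta+\theta')(d-1)}\,\mathbb E\,e^{\theta X+\theta'X'}.$$

Together with (13) and the independence of the positions, this proves the bound.

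If $F_\ell\le R$, then $f=F_\ell$ and $f'=0$. If $R<R_{\rm cr}$, every term in the definition of $F^{\rm IRS}_\ell$ exceeds $E_1$, because $x_1<1$ and $E_s>E_1$ for $s\ge2$. ∎

Table I gives the limits for many trials at $p=10^{-3}$ and an inner rate of $1/2$ bit. Here $E_{\rm sp}=0.598$ bits. For $\ell=4$, the bound for the collaborative decoder reaches this value, which is 45% above the limit of erase-only decoding.

**Table I.** Exponents divided by $\Delta$, in bits.

| $\ell$ | 2 | 3 | 4 |
|---|---|---|---|
| Erase-only limit $E_1$ | 0.412 | 0.412 | 0.412 |
| Collaborative decoder, lower bound $F^{\rm IRS}_\ell$ | 0.537 | 0.578 | 0.598 |
| $\frac{\ell+1}{\ell}$BD decoder, optimum $F_\ell$ for $\Delta\le\frac{\ell+1}{2\ell}$ | 0.549 | 0.598 | 0.598 |

## VIII. Conclusions

We determined the optimal exponent of code-blind multi-trial decoding with an outer $\frac{\ell+1}{\ell}$BD decoder and subexponentially many trials. It is approached by a symbolwise rule that uses the $\lceil\ell\rceil$ best inner candidates and the erasure. For random inner codes below the critical rate, this rule turns a stronger outer decoder into a larger exponent, which erasing cannot do.

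The results are asymptotic in the inner length, and the constants in (9) are too large to predict the performance of short inner codes. We do not claim that the factor $z/(z+1)$ is optimal for a fixed number of trials. Theorems 3 and 4 are lower bounds, and the exact optimum for these two decoders remains open in general.
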